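# Uniformly Best Equilibria in Two-Player Poisson Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-player case of Keller and Rady's experimentation game. A risky arm pays lump-sums at one of two rates, $\lambda_1>\lambda_0>0$, and players discount at rate $r$. Keller and Rady suggested that no Markov perfect equilibrium maximizes the average payoff at all beliefs simultaneously. We derive an upper bound on the average payoff in every Markov perfect equilibrium, and a necessary and sufficient condition for it to be attained. The condition holds if $\lambda_1<2\lambda_0$ and $r/\lambda_0$ is sufficiently small, so the suggestion is false in general. The bound is then attained exactly, with finitely many switches, by an equilibrium in which a last-moment success gives the entire continuation surplus to the last experimenter. The suggestion is true if $\lambda_0\le r/2$. In that case Keller and Rady's turn-taking equilibrium is optimal at all beliefs above the myopic cut-off, but not near the belief at which it stops.

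**Keywords:** Strategic Experimentation, Poisson Process, Markov Perfect Equilibrium, Last Experimenter, Anticipation Effect.

**JEL Classification Numbers:** C73, D83, O32.

## 1 Introduction

Two partners who learn from each other's trials can divide the work in many self-enforcing ways. It would be convenient if one of these arrangements were best however promising the project looks at the outset. We call a Markov perfect equilibrium (MPE) *uniformly best* if, at every belief, its average payoff is at least that of every other MPE. This paper asks whether such an equilibrium exists in the two-player Poisson bandit game of Keller and Rady (2009, 2010), henceforth KR.

KR improve on the symmetric equilibrium by letting players take turns at pessimistic beliefs, with equal continuation values after any success. They then compute examples in which the last experimenter is promised more than his partner. Experimentation lasts longer in these examples, but the average payoff falls at optimistic beliefs. The published version takes this trade-off to suggest that there is no uniformly best equilibrium.

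We show that the answer depends on the news process. We first bound the average payoff in every MPE, using the fact that incentives cap the intensity of experimentation as a function of the players' total surplus. We then determine exactly when the bound is attained.

Attainment requires an extreme reward. After a success at the last moment, the last experimenter must receive the whole surplus, and his partner only the safe payoff. It also requires equal payoffs as soon as beliefs are optimistic enough for both players to be active. These requirements can be reconciled if $\lambda_1<2\lambda_0$ and news is sufficiently frequent relative to discounting. The resulting equilibrium is uniformly best. Its average payoff strictly exceeds that of KR's equilibria with common post-success values at every interior belief above its stopping threshold.

Finally, we prove KR's suggestion for $\lambda_0\le r/2$, a range that includes their numerical example. There, no equilibrium improves on their turn-taking construction above the myopic cut-off, while some equilibrium does so at lower beliefs. Uniform optimality cannot even be approached. We leave open the parameters for which the bound is not attained and $\lambda_0>r/2$.

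Our analysis builds on KR's description of best responses, their three regimes of play, and their idea of rewarding the last experimenter. Turn-taking goes back to Bolton and Harris (2000) and Keller, Rady and Cripps (2005). The former characterize the Markov equilibria of the undiscounted version of Bolton and Harris (1999), where best responses do not depend on continuation values. The latter treat $\lambda_0=0$, where post-success values cannot differ across players, and prolong experimentation by means of infinitely many switches. Hörner, Klein and Rady (2022) find the best average payoff over perfect Bayesian equilibria in the frequent-action limit. Their equilibria use history-dependent punishments, so they do not identify the best Markov equilibrium.

Section 2 describes the game. Section 3 derives the upper bound, and Section 4 determines when it is attained. Section 5 treats the case $\lambda_0\le r/2$. Section 6 concludes. The longer proofs are in the Appendix.

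## 2 The Two-Player Game

### 2.1 Set-up

Each player $n\in\{1,2\}$ continuously allocates a fraction $k_n\in[0,1]$ of a unit resource to a risky arm, and the rest to a safe arm with flow payoff $s$. The risky arm pays lump-sums of mean $h$ at rate $k_n\lambda_1$ if it is good, and at rate $k_n\lambda_0$ if it is bad. Both risky arms are of the same type, and $0<\lambda_0h<s<\lambda_1h$. Actions and outcomes are public. Payoffs $u_n$ are discounted at rate $r$ and expressed in per-period units.

Write $K=k_1+k_2$ and $\Delta\lambda=\lambda_1-\lambda_0$. Let $p$ be the probability of a good arm, $j(p)$ the posterior after a success, and $p^m=(s-\lambda_0h)/(h\Delta\lambda)$ the myopic cut-off. As in KR, a strategy is a left-continuous function of $p$ that is Lipschitz on each interval of a finite partition. Numbered references to KR are to the 2009 version.

We measure beliefs and payoffs by

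$$x=\ln\frac{p}{1-p}-\ln\frac{p^m}{1-p^m},\qquad w_n(x)=\frac{u_n(p)-s}{(1-p)(s-\lambda_0h)}.$$

We call $w_n$ player $n$'s *surplus* and put $W=w_1+w_2$. In the same units, the opportunity cost of experimenting is $\gamma(x)=1-e^x$. Set

$$\alpha=\frac{\lambda_0}{\Delta\lambda},\quad \rho=\frac r{\Delta\lambda},\quad a=\alpha+\rho,\quad \kappa=\frac r{\lambda_0}=\frac\rho\alpha,\quad L=\ln\frac{\lambda_1}{\lambda_0}=\ln\Big(1+\frac1\alpha\Big).$$

A success raises $x$ by $L$, and $\alpha L<1$. KR's benefit of experimentation becomes $\beta_n=\mathcal Aw_n/\rho$, where

$$\mathcal Aw(x)=\alpha[w(x+L)-w(x)]-w'(x) \tag{1}$$

and $w'$ is the left derivative. We have $\mathcal A1=\mathcal Ae^x=\mathcal A\gamma=0$. For $N=1,2$, we also have $\mathcal Ae^{-\mu_Nx}=(\rho/N)e^{-\mu_Nx}$, where $\mu_N>0$ solves

$$\rho/N=\mu_N-\alpha(1-e^{-\mu_NL}). \tag{2}$$

Thus $\rho/N<\mu_N<\rho/N+\alpha$. The right-hand side of (2) is strictly convex and vanishes at zero, so $\mu_2<\mu_1<2\mu_2$.

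### 2.2 Equilibrium Conditions

The following facts restate Sections 3 and 4 of KR in these variables.

An $N$-agent cooperative stops at $x_N^*=\ln[\mu_N/(1+\mu_N)]$, which corresponds to a belief $p_N^*$. Its per capita surplus $v_N$ is non-decreasing and vanishes below $x_N^*$. Above $x_N^*$,

$$v_N=-\gamma+A_Ne^{-\mu_Nx},\qquad A_N=\frac{\mu_N^{\mu_N}}{(1+\mu_N)^{1+\mu_N}}.$$

Smooth pasting gives $N\alpha v_N(x_N^*+L)=\rho\gamma(x_N^*)$. Every strategy profile has $W\le2v_2$, and every MPE has $w_n\ge v_1$.

A profile is an MPE if and only if

$$w_n=K\beta_n-k_n\gamma\qquad\text{and}\qquad k_n\in\arg\max_{k\in[0,1]}k(\beta_n-\gamma). \tag{3}$$

In an MPE, $w_n$ is continuous, and is of class $C^1$ wherever the strategies are continuous. Moreover $0\le\beta_n\le w_n+\gamma$, so $w_n$ is locally Lipschitz. Where $K>0$, the optimality condition in (3) is equivalent to

$$k_n>0\ \Rightarrow\ w_n\ge k_{\neg n}\gamma,\qquad k_n<1\ \Rightarrow\ w_n\le k_{\neg n}\gamma, \tag{4}$$

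with $k_{\neg n}$ the opponent's action. On a half-line where $K=0$, it reads $\alpha w_n(x+L)\le\rho\gamma(x)$. Both players experiment fully above the myopic cut-off, so

$$w_n=-\gamma+C_ne^{-\mu_2x}\qquad\text{for }x\ge0 \tag{5}$$

with constants $C_n$.

Conversely, consider continuous, piecewise $C^1$ functions that vanish for low $x$ and satisfy (5) and the equation in (3). By the standard verification argument, they are the surplus functions of the profile in question.

### 2.3 Two Lemmas

**Lemma 1 (Comparison)** *Let $D$ be locally Lipschitz on $[y,\infty[$. Inequalities involving $\mathcal A$ need only hold almost everywhere.*

*(i) If $D(y)\ge0$, $\liminf_{x\to\infty}D(x)\ge0$, and $\mathcal AD\le0$ on $\{D<0\}$, then $D\ge0$.*

*(ii) If $D$ is non-negative and non-increasing on $[y',\infty[$, and $\mathcal AD\ge\theta D$ on $]y,y'[$ for a bounded function $\theta\ge0$, then $D\ge0$.*

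*(iii) If $D\ge0$ and $\mathcal AD\le\rho D$, then $e^{\mu_1x}D$ is non-decreasing.*

*(iv) If $D\to0$ at infinity and $\mathcal AD\ge\rho D/2$, then $e^{\mu_2x}D$ is non-increasing.*

PROOF: (i) Otherwise $D$ has a negative minimum. Near its largest minimizer, $D'\ge\alpha[D(x+L)-D(x)]>0$ almost everywhere, which is impossible.

(ii) On $]y,y'[$, the function $Q=-D'$ satisfies

$$Q(x)\ge\alpha\int_x^{x+L}Q+\theta(x)\Big[D(y')+\int_x^{y'}Q\Big].$$

Its negative part therefore obeys $Q^-(x)\le(\alpha+\sup\theta)\int_x^{y'}Q^-$, and vanishes by Gronwall's inequality.

For (iii) and (iv), fix $x'\ge y$. Apply (i) on $[x',\infty[$ to $D-D(x')e^{-\mu_1(x-x')}$ and to $D(x')e^{-\mu_2(x-x')}-D$, respectively. ■

Given an MPE, let $\bar x\in[x_2^*,x_1^*]$ be the largest zero of $W$. By (3), $K>0$ above $\bar x$. The next lemma is KR's incentive condition for a last experimenter, in a form that also covers interior allocations.

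**Lemma 2 (The last experiment)** *In any MPE, $\alpha w_n(\bar x+L)\ge\rho\gamma(\bar x)$ for some player $n$.*

PROOF: Suppose not. Choose $I=\,]\bar x,\bar x+\epsilon[$ on which both strategies are Lipschitz and $\alpha w_n(x+L)<\rho\gamma(x)$ for both players. At a point of $I$ with $k_n>0$, we have $\beta_n\ge\gamma$ and hence $w_n'<0$. As $w_n$ is non-negative and $C^1$ on $I$, this also gives $w_n>0$ there.

Since $w_n(\bar x)=0$, we obtain a contradiction if some player has $k_n>0$ throughout $I$, possibly after shrinking $I$. This is immediate if some $k_n(\bar x+)$ is positive. Otherwise we may assume $k_1,k_2<1$ on $I$. Then $k_n>0$ implies $k_{\neg n}\gamma=w_n>0$ by (4), so both players are active throughout $I$. ■

## 3 An Upper Bound on Average Payoffs

If $K>1$, both players are active, and (4) gives $W\ge K\gamma$. Adding the two equations in (3), we find that wherever $K>0$,

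$$\mathcal AW=\rho\Big(\gamma+\frac WK\Big)\ge\rho\,\Phi(x,W),\qquad \Phi(x,W)=\gamma+\min\Big\{W,\max\Big\{\gamma,\frac W2\Big\}\Big\}. \tag{6}$$

The function $\Phi$ is non-decreasing and 1-Lipschitz in $W$. Its three branches correspond to the regimes in KR's Proposition 6: one experimenter, interior allocations, and two experimenters.

For $C\ge0$, let $U_C$ equal $-2\gamma+Ce^{-\mu_2x}$ on $[0,\infty[$ and solve $\mathcal AU_C=\rho\Phi(x,U_C)$ on the real line. It is obtained by solving ordinary differential equations downwards in steps of length $L$. It is of class $C^1$ and, on compact sets, Lipschitz in $C$. By Lemma 1(ii), $U_C$ is non-decreasing in $C$, and every MPE satisfies

$$W\ge U_{C_1+C_2}\qquad\text{on }[\bar x,\infty[. \tag{7}$$

**Lemma 3** *There are $C^*>0$ and $y_0\in[x_2^*,0[$ such that the function $U$, equal to $U_{C^*}$ above $y_0$ and to zero elsewhere, is of class $C^1$ and satisfies*

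$$\alpha U(y_0+L)=\rho\gamma(y_0), \tag{8}$$

$$U'(x)\ge e^x-e^{y_0-\mu_1(x-y_0)}>0\qquad\text{for }x>y_0. \tag{9}$$

PROOF: Suppose that $C>0$ and that $U_C$ has a largest zero $y$, which must be negative. Above $y$ we have $\Phi\ge\gamma+U_C/2$, so Lemma 1(ii) gives $2\gamma(y)\ge Ce^{-\mu_2y}$. Hence $U_C>0$ everywhere for $C\ge2$. The same inequality shows that largest zeros stay bounded when $C$ is bounded away from zero.

Let $C^*=\inf\{C:U_C>0\}$. Then $U_{C^*}\ge0$. We have $C^*>0$ because $U_0(0)=0<U_0'(0)$. Letting $C\uparrow C^*$ shows that $U_{C^*}$ has a zero; let $y_0$ be the largest. The derivative vanishes there, which gives (8). Lemma 1(iv), applied to $U+2\gamma$, gives $e^{y_0}\ge\mu_2\gamma(y_0)$, that is, $y_0\ge x_2^*$.

Let $P\ge0$ denote the lower bound in (9), so that $\mathcal AP=\rho(P-e^x)$. Almost everywhere above $y_0$, $\mathcal AU'/\rho$ equals $U'-e^x$, $-2e^x$ or $U'/2-e^x$. Each of these is at most $P-e^x$ where $U'<P$. Lemma 1(i) now gives $U'\ge P$. ■

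Since $U$ increases above $y_0$ and $\gamma$ decreases, there are unique $y_1<y_2$ in $]y_0,0[$ with $U(y_1)=\gamma(y_1)$ and $U(y_2)=2\gamma(y_2)$.

**Proposition 1 (Upper bound)** *Every MPE of the two-player game satisfies $W\le U$. Either $W=U$ everywhere, or $W<U$ throughout $]y_0,\infty[$.*

PROOF: By (8) and monotonicity, $\mathcal AU\le\rho\gamma=\rho\Phi(x,U)$ below $y_0$. Put $D=U-W$. Where $D<0$ we have $K>0$, so (6) gives $\mathcal AD\le0$. As $D(x_2^*)=0$ and $D\to0$ at infinity, Lemma 1(i) yields $D\ge0$.

Suppose $D(y)=0$ at some $y>y_0$. Near $y$, (6) gives $D'\ge\alpha D(x+L)-aD(x)$. Since $y$ is a minimizer, $D(y+L)=0$. Iterating, we obtain $C_1+C_2=C^*$. We know that $\bar x\ge y_0$, so (7) implies $\bar x=y_0$ and $W=U$. ■

An equilibrium that attains $U$ is therefore uniformly best. The difficulty in attaining it is visible in (8). At $y_0$, the two players' *combined* gain from a success only just covers the cost of one experiment, whereas Lemma 2 requires a *single* player's gain to cover it.

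## 4 Equilibria That Attain the Bound

### 4.1 Dividing the Surplus

A *share* is a locally Lipschitz function $\phi$ on $[y_0,\infty[$ that equals $U/2$ on $[y_1,\infty[$ and satisfies

$$\mathcal A\phi=\rho(\phi+k\gamma)\qquad\text{almost everywhere on }]y_0,y_1[ \tag{10}$$

for some measurable $k$ with values in $[0,1]$. It is the surplus of a player who does the fraction $k$ of the work. The function $U/2$ is the share with $k=1/2$.

For $m\in[y_0,y_1]$, let $\phi_m$ be the share with $k=1$ up to $m$ and $k=0$ above $m$. Lemma 1(ii) gives $\phi_{y_0}\le U/2\le\phi_{y_1}$, and $U(y_0)=0$. By continuity, we can fix an $m$ such that $\hat\phi=\phi_m$ has minimum zero. Let $z<y_1$ be the largest zero of $\hat\phi$.

Every non-negative share $\phi$ satisfies

$$\phi\ge\hat\phi\qquad\text{on }[z,\infty[. \tag{11}$$

To see this, put $D=\phi-\hat\phi$. We have $\mathcal AD\ge\rho D$ on $]m,y_1[$, so $D\ge0$ above $m$ by Lemma 1(ii). We also have $\mathcal AD\le\rho D$ below $m$ and $D(z)\ge0$, so Lemma 1(i) applies.

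In particular, $z$ does not depend on which such $m$ we fix. It is the most optimistic belief at which a non-negative share can vanish. Like $y_0$, it depends only on $\lambda_1/\lambda_0$ and $r/\lambda_0$, and it is found by solving a one-parameter family of equations.

### 4.2 A Necessary and Sufficient Condition

**Lemma 4** *Suppose $z\ge y_0+L$. Then:*

*(i) $0\le\hat\phi\le\kappa\gamma(z)$ on $[z,z+L]$;*

*(ii) $j(p_2^*)\le p_1^*$ and $\lambda_1+r<2\lambda_0$;*

*(iii) $U'(y_0+L)\ge\rho\gamma(y_0)$.*

PROOF: See the Appendix. ■

**Proposition 2 (Attainment)** *In the two-player game, the following are equivalent:*

*(a) some MPE has $W=U$;*

*(b) some non-negative share vanishes at $y_0+L$;*

*(c) $z\ge y_0+L$.*

PROOF: *(a) implies (b).* If $W=U$, then (6) holds with equality above $y_0$, and this determines $K$.

Above $y_2$ we have $K=2$, so (5) holds there and $w_n\ge\gamma$. As $W(y_2)=2\gamma(y_2)$, it follows that $C_1=C_2$. On $]y_1,y_2[$ we have $W=K\gamma$ with $K>1$. Then (4) forces $w_n=k_{\neg n}\gamma$, and hence $\beta_n=\gamma$, for both players. Applying Lemma 1(ii) to $\pm(w_1-w_2)$ gives $w_1=w_2$ on $[y_1,\infty[$.

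On $]y_0,y_1[$ we have $K=1$, so both surplus functions are non-negative shares. By Lemma 2 and (8), one of them equals $U$ at $y_0+L$. The other vanishes there.

*(b) implies (c).* This follows from (11), since $\hat\phi>0$ above $z$.

*(c) implies (a).* We construct a share $\phi$ with $0\le\phi\le U$ whose control $k$ is a step function with values in $\{0,1\}$. On $[z,\infty[$, take $\phi=\hat\phi$, which lies between $0$ and $U/2$ by (11). Put $H=\kappa\gamma(z)$. By (8), $H<U(y_0+L)$.

*Step 1: One round of turns.* Suppose $\phi$ is defined on $[t_1,\infty[$ for some $t_1\le z$, with $\phi(t_1)=0$ and $0\le\phi\le H$ on $[t_1,z+L]$. Lemma 4(i) ensures this for $t_1=z$. Given $t_0\in[t_1-L,t_1[$, define on $[t_0,t_1]$

$$\phi^F(x)=\int_{t_0}^xe^{a(t-x)}\alpha\phi(t+L)\,dt,\qquad \phi^E(x)=\int_x^{t_1}e^{a(t-x)}\big[\rho\gamma(t)-\alpha\phi(t+L)\big]dt.$$

Both integrands are non-negative, because $\alpha H=\rho\gamma(z)\le\rho\gamma(t)$. The function $e^{ax}(\phi^F-\phi^E)$ has derivative $\rho e^{ax}\gamma>0$, so the two graphs meet exactly once.

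Extend $\phi$ by $\min\{\phi^F,\phi^E\}$. This solves (10) with $k=0$ to the left of the meeting point and $k=1$ to its right. Moreover,

$$\phi(t_0)=0,\qquad 0\le\phi\le\alpha H(t_1-t_0)\le H\quad\text{on }[t_0,t_1]. \tag{12}$$

The step can therefore be repeated.

*Step 2: Choosing the rounds.* Use finitely many rounds to extend $\phi$ from $z$ down to $y_0+L$. Then $\phi(y_0+L)=0$, and $\phi\le H<U$ on $[y_0+L,z]$.

By (10) and Lemma 4(iii), the right derivative of $\phi$ at $y_0+L$ is at most $\alpha H<\rho\gamma(y_0)\le U'(y_0+L)$. In view of (8), there is thus an $\eta\in\,]0,L[$ such that

$$\alpha(U-\phi)(x+L)\ge\rho\gamma(x)\qquad\text{for }x\in[y_0,y_0+\eta]. \tag{13}$$

Extend $\phi$ down to $y_0+\eta$ in finitely many rounds of length at most $U(y_0+\eta)/(\alpha H)$. By (12), $\phi\le U$ on these rounds.

Use one last round on $[y_0,y_0+\eta]$. There, (13) gives

$$\big(e^{ax}(U-\phi)\big)'=e^{ax}\big[\alpha(U-\phi)(x+L)-\rho(1-k)\gamma\big]\ge0.$$

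Since $U-\phi$ vanishes at $y_0$, we have $\phi\le U$ on this round as well.

*Step 3: Strategies.* Take $k$ left-continuous and set

$$(k_1,k_2)=\begin{cases}(0,0)&\text{if }x\le y_0,\\ (1-k,\ k)&\text{if }y_0<x\le y_1,\\ \big(U/(2\gamma),\ U/(2\gamma)\big)&\text{if }y_1<x\le y_2,\\ (1,1)&\text{if }x>y_2.\end{cases}$$

These are admissible strategies. With $\phi=0$ below $y_0$, the surplus functions are $w_2=\phi$ and $w_1=U-\phi$.

Condition (4) holds on $]y_0,y_1]$ because $0\le w_n\le U\le\gamma$. It holds on $]y_1,y_2]$ because $w_n=k_{\neg n}\gamma$, and above $y_2$ because $w_n\ge\gamma$. For $x\le y_0$, we have $\alpha w_n(x+L)\le\alpha U(y_0+L)\le\rho\gamma(x)$. The profile is therefore an MPE. ■

KR observed that a player's payoff can rise as beliefs become more pessimistic, and called this the anticipation effect. The bound cannot be attained without it.

**Corollary 1** *In any MPE with $W=U$, one player has zero surplus at $y_0+L$ and positive surplus at some more pessimistic belief.*

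PROOF: By the proof of Proposition 2, we may assume $w_2(y_0+L)=0$. On $]y_0,y_1[$, $K=1$ and $W<\gamma$, so (4) gives $k_2\in\{0,1\}$.

Suppose $w_2$ vanishes on $[y,y+L]$ for some $y\ge y_0$. Then $y+L<y_1$, and $\alpha w_2(x+L)\in\{0,\rho\gamma(x)\}$ on that interval. By continuity, $w_2$ also vanishes on $[y+L,y+2L]$. Starting from $y=y_0$, iteration would contradict $w_2(y_1)>0$. ■

The equilibria in KR's Propositions 3, 6 and 8 give the players equal values after a last-moment success. Their total surplus is therefore strictly below $U$ throughout $]y_0,\infty[$.

### 4.3 Frequent News

**Proposition 3 (A uniformly best equilibrium)** *For each $\Lambda\in\,]1,2[$ there is a $\bar\kappa>0$ with the following property. If $\lambda_1\le\Lambda\lambda_0$ and $r\le\bar\kappa\lambda_0$, the two-player game has an MPE with $W=U$. This equilibrium is uniformly best.*

PROOF: See the Appendix. ■

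By Proposition 2 and Lemma 4(ii), $U$ is never attained when $\lambda_1\ge2\lambda_0$. The constant 2 is thus sharp for attainment of the bound.

The reward is free in these equilibria because, on $]y_0,y_1]$, total surplus does not depend on who experiments. With frequent news, this interval is many jumps wide. Player 2 can free-ride in its upper part and then work until her surplus is exhausted, while the stopping threshold is still more than one jump away. Payoffs become as unequal as possible near the threshold, yet remain equal wherever equality matters for the intensity of experimentation.

## 5 Non-Existence of a Uniformly Best Equilibrium

Now assume $\lambda_0\le r/2$. Then $\mu_2>\alpha$, so $x_2^*+L>0$. A success anywhere above $x_2^*$ takes the belief beyond the myopic cut-off.

For these parameters, KR's Proposition 6 and its proof provide an MPE with thresholds $x_2^*<x^\flat<x^\sharp<x^\ddagger<0$. Its total surplus $W^\flat$ vanishes up to $x^\flat$. Above $x^\flat$ it is increasing and equals $U_{C^\flat}$ for some $C^\flat$, crossing $\gamma$ at $x^\sharp$ and $2\gamma$ at $x^\ddagger$. The players have equal payoffs above $x^\sharp$, and

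$$\alpha W^\flat(x^\flat+L)=2\rho\gamma(x^\flat). \tag{14}$$

We call this the *KR equilibrium*.

**Proposition 4 (No uniformly best equilibrium)** *Let $\lambda_0\le r/2$ in the two-player game.*

*(i) The KR equilibrium maximizes the average payoff over all MPE at every belief $p\ge p^m$. More precisely, there is a constant $M>0$ such that every MPE, with $C=C_1+C_2$, satisfies*

$$C\le C^\flat\qquad\text{and}\qquad x^\flat-\bar x\le M(C^\flat-C).$$

*(ii) There is an MPE with $\bar x<x^\flat$.*

*(iii) There is an $\epsilon>0$ such that every MPE has, at some belief, an average payoff at least $\epsilon$ below that of another MPE.*

PROOF: Parts (i) and (ii) are proved in the Appendix. For (iii), let $W^\circ$ be the total surplus of the equilibrium in (ii). Choose $x'<x^\flat$ such that $W^\circ>0$ on $[x',\infty[$. An MPE with $\bar x\ge x'$ has

$$W^\circ(\bar x)-W(\bar x)\ge\min_{[x',x_1^*]}W^\circ>0.$$

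An MPE with $\bar x<x'$ has $W^\flat(0)-W(0)\ge(x^\flat-x')/M$ by (i). Both comparisons are made at beliefs $p\le p^m$, so they give a uniform gap in average payoffs. ■

With jumps this large, rewarding the last experimenter requires $C_1\ne C_2$. This creates an interval on which one player works alone although total surplus would support a higher intensity. The proof of (i) shows that, seen from an optimistic belief, the resulting delay costs more than the extra experimentation is worth. This holds for every size of reward and every pattern of turns.

## 6 Concluding Remarks

For two players, the trade-off between the range and the intensity of experimentation is unavoidable when $\lambda_0\le r/2$. It disappears when $\lambda_1<2\lambda_0$ and news is frequent enough. For any fixed discount rate, the latter case includes all games with $\lambda_0$ sufficiently large and $\lambda_1/\lambda_0$ close to one, as in Poisson approximations to Brownian learning.

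Proposition 2 characterizes attainment of the bound for all parameters. It does not characterize the existence of a uniformly best equilibrium, since we have not excluded one that lies below $U$ when $\lambda_0>r/2$. The constant $\bar\kappa$ in Proposition 3 comes from a compactness argument and is not explicit.

With three or more players, concentrating surplus on a subgroup can raise the intensity that incentives permit. Inequality then plays a second role, and the question requires a different analysis.

## Appendix

**Proof of Lemma 4:** (i) We first show that $\hat\phi$ is non-decreasing on $[z,\infty[$. Let $y\in[z,y_1]$ be the smallest point above which it is non-decreasing, and suppose $y>z$.

Below $y_1$, the derivative $\hat\phi'$ is Lipschitz apart from an upward jump at $m$. Almost everywhere,

$$(e^{ax}\hat\phi')'=e^{ax}\big[\alpha\hat\phi'(x+L)+\rho ke^x\big].$$

Hence $e^{ax}\hat\phi'$ is non-decreasing on $]\max\{z,y-L\},y[$. It takes negative values arbitrarily close to $y$, so it is negative on this whole interval.

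If $y-L\le z$, we obtain $\hat\phi(y)<0$, a contradiction. Otherwise $\hat\phi$ attains a positive maximum over $[z,y]$ at some $x'\in\,]z,y-L]$. There $\mathcal A\hat\phi(x')\le0$. This contradicts (10), which $\hat\phi$ satisfies at every point of $]y_0,y_1[$ with left derivatives.

The left derivative of $\hat\phi$ at its minimizer $z>y_0$ is non-positive. So (10) gives $\alpha\hat\phi(z+L)\le\rho\gamma(z)$, and (i) follows.

(ii) The function $f=\hat\phi+\gamma$ is non-negative and satisfies $\mathcal Af\le\rho f$. By Lemma 1(iii), for $x\in[y_0,z]$,

$$e^{\mu_1x}\gamma(x)\le e^{\mu_1x}f(x)\le e^{\mu_1z}\gamma(z).$$

As $e^{\mu_1x}\gamma$ strictly decreases above $x_1^*$, we have $z\le x_1^*$. Thus $x_2^*+L\le x_1^*$, that is, $j(p_2^*)\le p_1^*$. This inequality rearranges to

$$\mu_2(1+\mu_1+\alpha)\le\alpha\mu_1. \tag{A.1}$$

Since $\mu_1<2\mu_2$, it implies $\alpha>1+\mu_1>1+\rho$, or $\lambda_1+r<2\lambda_0$.

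(iii) By (A.1) and $L<1/\alpha$,

$$\mu_2L\le\frac{\mu_1L}{1+\mu_1L}\le1-e^{-\mu_1L}.$$

Using (2), $\alpha L<1$ and $L\ge1/\alpha-1/(2\alpha^2)$, we obtain

$$\frac{\rho}{\mu_2}\le2(1-\alpha L)+\mu_2L\le\frac1\alpha+1-e^{-\mu_1L}=e^L-e^{-\mu_1L}.$$

Now (9) and $e^{y_0}\ge\mu_2\gamma(y_0)$ give $U'(y_0+L)\ge e^{y_0}(e^L-e^{-\mu_1L})\ge\rho\gamma(y_0)$. ■

**Proof of Proposition 3:** Take any sequence of parameters with $\kappa\to0$ and $L\to\ell\in[0,\ln2[$. It suffices to show that condition (b) of Proposition 2 eventually holds along a subsequence.

*Step 1: Rescaling.* Put $\omega=\alpha L=L/(e^L-1)$, which eventually lies in $[\ln2,1]$, and

$$\tilde U(\tau)=\frac{U(y_0+L\tau)}{\kappa\gamma(y_0)},\qquad \tilde\gamma(\tau)=\frac{\gamma(y_0+L\tau)}{\gamma(y_0)},\qquad \mathcal Bg(\tau)=g(\tau+1)-g(\tau)-\frac{g'(\tau)}\omega.$$

Then $\tilde U(1)=1$ by (8). For a function $\tilde\phi$ rescaled in the same way as $U$, (10) becomes

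$$0\le\mathcal B\tilde\phi-\kappa\tilde\phi\le\tilde\gamma. \tag{A.2}$$

By (2), $\nu=\mu_1L$ satisfies $\nu-1+e^{-\nu}\le\kappa$, so $\nu\to0$. Proposition 1, applied to KR's symmetric MPE, gives $U\ge2v_1$ and hence $y_0\le x_1^*$. Therefore $0\le1-\tilde\gamma(\tau)\le\mu_1(e^{L\tau}-1)\le\nu\tau2^\tau$ for $\tau\ge0$. So $\tilde\gamma\to1$ locally uniformly.

We have $\mathcal B\tilde U\le\kappa\tilde U+1$ on $[0,\infty[$. Integrating over $[\tau-\frac12,\tau]$ and using monotonicity gives

$$\tilde U(\tau+\tfrac12)\le(1+\kappa+2/\omega)\tilde U(\tau)+1\qquad(\tau\ge1).$$

The functions $\tilde U$ are thus locally uniformly bounded. On any compact subset of $[0,\infty[$, we eventually have $\kappa\tilde U<\tilde\gamma$. Hence $(y_1-y_0)/L\to\infty$, and $\mathcal B\tilde U=\kappa\tilde U+\tilde\gamma$ on such sets.

By the Arzelà–Ascoli theorem and this equation, a subsequence converges in $C^1$ on compact subsets of $[0,\infty[$. The limit $V$ is smooth and non-decreasing. It satisfies $\mathcal B_\infty V=1$, where $\mathcal B_\infty$ is the operator with $\omega_\infty=\lim\omega$.

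*Step 2: The limit.* We have $V'\ge0$ and $\mathcal B_\infty V'=0$. Also $\mathcal B_\infty e^{-\epsilon\tau}\ge0$ for every $\epsilon>0$. The argument of Lemma 1(i) gives $V'(\tau)\ge V'(\tau')e^{-\epsilon(\tau-\tau')}$ for $\tau\ge\tau'$. Letting $\epsilon\to0$ shows that $V''\ge0$. Furthermore,

$$V''(\tau)=\omega_\infty\int_0^1V''(\tau+t)\,dt.$$

We use the following case of the theorem of Lau and Rao (1982). Let $\sigma$ be a finite measure on $[0,\infty[$ with a density, and suppose $\int e^{\ell t}\sigma(dt)=1$. Then every continuous non-negative solution of $f(\tau)=\int f(\tau+t)\,\sigma(dt)$ on $[0,\infty[$ is a multiple of $e^{\ell\tau}$.

As $\omega_\infty\int_0^1e^{\ell t}dt=1$, $V''$ is such a multiple. Consequently

$$g(\tau)=\tfrac12\big[e^\ell V(\tau-1)-V(\tau)\big]$$

is affine on $[1,\infty[$, and $\mathcal B_\infty g=(e^\ell-1)/2\in[0,\frac12[$.

*Step 3: A share.* Since $\int^\infty d\tau/\tau$ diverges, for each $\eta>0$ there is a smooth $\chi$ with values in $[0,1]$ that equals 1 on $[0,2]$, vanishes above some finite $\bar\tau$, and satisfies $|\chi'(\tau)|\le\eta/\tau$. For $\tau\ge1$,

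$$\mathcal B_\infty(\chi g)-\chi\,\mathcal B_\infty g=[\chi(\tau+1)-\chi(\tau)]\,g(\tau+1)-\chi'(\tau)g(\tau)/\omega_\infty.$$

Because $g$ is affine, the right-hand side is $O(\eta)$ uniformly in $\tau$. Fix $\eta$ so small that $\sup_{\tau\ge1}|\mathcal B_\infty(\chi g)|<\frac12$. Define

$$\tilde\phi(\tau)=\tfrac12\big[\chi(\tau)e^\ell\tilde U(\tau-1)+(1-\chi(\tau))\tilde U(\tau)\big].$$

This function is non-negative, vanishes on $[0,1]$, and equals $\tilde U/2$ above $\bar\tau$. We check (A.2) on three ranges.

- On $[0,1]$, $\mathcal B\tilde\phi-\kappa\tilde\phi=e^\ell\tilde U/2\in[0,e^\ell/2]$, and $e^\ell/2<1$.
- On $[1,\bar\tau]$, this expression converges uniformly to $\frac12+\mathcal B_\infty(\chi g)$, whose values lie in a compact subset of $]0,1[$.
- Between $\bar\tau$ and $(y_1-y_0)/L$, it equals $\tilde\gamma/2$.

So (A.2) eventually holds throughout. Undoing the rescaling gives a share as in (b). ■

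**Proof of Proposition 4(i):** Write $\mu=\mu_2$ and $\pi(x)=e^x/\gamma(x)$. The function $\pi$ increases on $]-\infty,0[$, and $\pi(x_N^*)=\mu_N$. Set

$$\delta=2\mu-\mu_1,\qquad q=\alpha e^{-\mu L},\qquad \bar q=\alpha e^{-\alpha L},$$

$$G=(1+\mu+a)(\rho+\delta)-\mu a,\qquad T=e-1+(2e-1)\mu_1-\mu.$$

As $\alpha\le\rho/2<\mu<\rho$, we have

$$G\ge\rho^2,\qquad qe^{(\mu-\alpha)t}\le\bar q\le\rho/2\quad\text{for }0\le t\le L. \tag{A.3}$$

At a point where $\pi=\theta\mu$ with $\theta\ge1$, the formula for $v_2$ gives

$$\frac{v_2+\gamma}{\gamma}=\theta\Big(1-\frac{1-1/\theta}{1+\mu}\Big)^{1+\mu}\le\theta e^{1/\theta-1}. \tag{A.4}$$

The right-hand side increases in $\theta$.

Fix an MPE and label the players so that $d=C_1-C_2\ge0$. Put $f_n=w_n+\gamma$. For $x\ge x_2^*$, (5) gives

$$\alpha w_n(x+L)-\rho\gamma(x)=e^{-\mu x}[qC_n-\psi(x)],\qquad \psi(x)=e^{\mu x}[a\gamma(x)-e^x]. \tag{A.5}$$

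On $[x_2^*,0[$ we have $-\psi'=e^{\mu x}\gamma\,[(1+\mu+a)\pi-\mu a]>0$. Lemma 2 and (14) become

$$\psi(\bar x)\le qC_1,\qquad \psi(x^\flat)=qC^\flat/2. \tag{A.6}$$

*Step 1: The stopping belief.* Apply Lemma 1(iii) to $f_2$ and Lemma 1(iv) to $f_1+f_2$, both on $[\bar x,\infty[$. With (A.6) and (2), this gives

$$a\gamma(\bar x)-e^{\bar x}\le\alpha f_1(\bar x+L)\le\alpha(2e^{-\mu L}-e^{-\mu_1L})\gamma(\bar x)=(\alpha-\delta)\gamma(\bar x).$$

Hence $\pi(\bar x)\ge\rho+\delta$. It follows that

$$|\bar x|\le1/\rho,\qquad -\psi'\ge Ge^{\mu x}\gamma\quad\text{on }[\bar x,0[. \tag{A.7}$$

*Step 2: The cost of unequal payoffs.* Put $B=\gamma+W/K$, so $B\ge\Phi(x,W)$ above $\bar x$. We claim that

$$I:=\int_{x_1^*}^0e^{\alpha x}[B-\Phi(x,W)]\,dx\ \ge\ \frac d{2T}. \tag{A.8}$$

By (A.4) with $\theta=\mu_1/\mu<2$, we have $W\le2(2e^{-1/2}-1)\gamma<\gamma$ at $x_1^*$. By Lemma 1(iii), $f_n/\gamma$ strictly increases on $[x_1^*,0[$, and it tends to infinity at $0$. So $w_n$ crosses $\gamma$ exactly once on this interval, at a point $\hat x_n$.

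Above both crossings, both players experiment fully and (5) holds. Hence $\hat x_1\le\hat x_2$. On $]\hat x_1,\hat x_2[$, (4) forces $(k_1,k_2)=(1,0)$, so

$$B-\Phi(x,W)=\min\{W-\gamma,\ W/2\}.$$

Let $\Gamma(x)=2e^{\mu x}\gamma(x)$. On $[x_1^*,0[$, $\Gamma$ decreases and $|\Gamma'|=(\pi-\mu)\Gamma=2e^{\mu x}(e^x-\mu\gamma)$ increases. We have $\Gamma(\hat x_2)=C_2$. Lemma 1(ii), with $\theta=\rho/2$, gives $f_1\ge C_1e^{-\mu x}$ and $f_1+f_2\ge Ce^{-\mu x}$ above $\hat x_1$.

The first of these inequalities implies $\Gamma(\hat x_1)\ge C_1$. The second implies that, on $]\hat x_1,\hat x_2[$,

$$B-\Phi(x,W)\ge\tfrac12e^{-\mu x}\max\big\{0,\ \min\{2C-3\Gamma,\ C-\Gamma\}\big\}.$$

Substituting $u=\Gamma(x)$ and using $e^{(\alpha-\mu)x}\ge1$, we obtain

$$I\ge\frac1{2|\Gamma'(\hat x_2)|}\int_{C_2}^{C_1}\min\{2C-3u,\ C-u\}\,du=\frac{d(C_2+d/4)}{2|\Gamma'(\hat x_2)|}\ge\frac d{2[\pi(\hat x_2)-\mu]}.$$

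With $t=1/\pi(\hat x_2)$, the inequality $w_2\ge v_1$ at $\hat x_2$ gives

$$2t\ge A_1(1+t)^{1+\mu_1}\ge A_1[1+(1+\mu_1)t].$$

By Jensen's inequality, $1/A_1=\exp\big(1+\int_{\mu_1}^{\mu_1+1}\ln u\,du\big)\le e(\mu_1+\frac12)$. Hence $\pi(\hat x_2)\le2/A_1-1-\mu_1\le T+\mu$, which proves (A.8).

*Step 3: The inequality $\bar qT<G$.* Recall that $\kappa\ge2$. Put $P=(2e-1)\mu_1-\mu$, so that $T=e-1+P$ and $0<P\le4\mu_1\le4a\le6\kappa\alpha$. Since $\mu+a\ge4\alpha$,

$$G/\alpha\ge\kappa+(\kappa a-\mu+4\delta).$$

Let $t=e^{-\mu L}$. By (2) and $\mu_1<2\mu$, we have $\mu_1\le\alpha(\kappa+1-t^2)$ and $\delta\ge\alpha(1-t)^2$. Therefore

$$\begin{aligned}2(\kappa a-\mu+4\delta)-P&=2\kappa a-(2e-\tfrac12)\mu_1+\tfrac{15}2\delta\\&\ge\alpha\big[(2\kappa-5)(\kappa+1)+5t^2+\tfrac{15}2(1-t)^2\big]\ge0.\end{aligned}$$

The last inequality holds because the first term in brackets is at least $-3$, and the other two sum to at least $3$. Thus $G/\alpha\ge\kappa+P/2$.

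Next, $\alpha L\ge v:=2\alpha/(1+2\alpha)$, and $\alpha(1-v)=v/2$. It follows that

$$\frac G{\bar q}-P\ge e^v\Big(\kappa+\frac P2\Big)-P\ge\kappa\Big(1+v+\frac{v^2}2\Big)-\frac P2(1-v)\ge\kappa\Big(1-\frac v2+\frac{v^2}2\Big)\ge\frac74>e-1.$$

*Step 4: Comparing gain and cost.* Let $\sigma=C-C^\flat$. If $\sigma\ge0$, (7) implies $\bar x\le x^\flat$. The claim is therefore immediate when $\bar x>x^\flat$, and we assume $\bar x\le x^\flat$.

Put $D=e^{\alpha x}(W-W^\flat)$, so $D(\bar x)=0$ and $D(0)=\sigma$. By (A.5), (A.6) and $B\ge\gamma$,

$$\begin{aligned}D'&\le\sigma qe^{(\alpha-\mu)x}+\rho e^{\alpha x}\gamma&&\text{on }]\bar x,x^\flat[,\\ D'&=\sigma qe^{(\alpha-\mu)x}-\rho e^{\alpha x}[B-\Phi(x,W^\flat)]&&\text{on }]x^\flat,0[.\end{aligned}$$

By (A.3), (A.7) and (A.6),

$$\int_{\bar x}^{x^\flat}e^{\alpha x}\gamma\,dx\le\frac{\bar q}{qG}\,[\psi(\bar x)-\psi(x^\flat)]\le\frac{\bar q(\sigma+d)}{2G}.$$

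By (7) and the properties of $U_C$, the difference $\Phi(x,W^\flat)-\Phi(x,W)$ is at most a fixed multiple of $\sigma^-=\max\{0,-\sigma\}$ on $[x^\flat,0]$. Integrating $D'$ and using (A.8), we find

$$\zeta\sigma+\frac{\rho d}2\Big(\frac1T-\frac{\bar q}G\Big)\le M_0\sigma^-,\qquad \zeta=1-\int_{\bar x}^0qe^{(\alpha-\mu)x}dx-\frac{\rho\bar q}{2G}.$$

Here $M_0$ depends only on the parameters, and $\zeta\in[\frac14,1]$ by (A.3) and (A.7).

The coefficient of $d$ is positive by Step 3. Hence $\sigma\le0$, and $d$ is at most a fixed multiple of $|\sigma|$. Finally, (A.6) and (A.7) give

$$Ge^{\mu x^\flat}\gamma(x^\flat)\,(x^\flat-\bar x)\le\psi(\bar x)-\psi(x^\flat)\le qd/2,$$

which yields the constant $M$. ■

**Proof of Proposition 4(ii):** We keep the notation of the previous proof. For small $\epsilon>0$ and $\theta$ in a bounded subset of $[0,\infty[$, set

$$C_1=C^\flat/2+\theta\epsilon,\qquad C_2=C^\flat/2-\epsilon.$$

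Define $\xi\le x^\flat$ by $\psi(\xi)=qC_1$. Starting from (5), solve the payoff equations downwards under the following regimes.

1. Both players experiment fully until $w_2=\gamma$.
2. Player 1 experiments alone until $w_1=\gamma$.
3. The players use $k_n=w_{\neg n}/\gamma$, so that $\beta_n=\gamma$, down to $x^\sharp$.
4. Exactly one player experiments, with $K=1$, down to $\xi$.

Total surplus does not depend on who experiments in the last regime. We first choose $\theta$ so that $W(\xi)=0$.

*Step 1: Total surplus.* At $x^\ddagger$ we have $v_2\ge\gamma$. Since $4e^{-3/4}<2$, (A.4) gives $\pi(x^\ddagger)>4\mu$. Hence

$$\eta_0:=\frac{\rho}{2\pi(x^\ddagger)-2\mu-\rho}\in\ ]0,\tfrac12[.$$

At the upper end of regime 2, $w_1-\gamma=(1+\theta)\epsilon e^{-\mu x^\ddagger}+o(\epsilon)$. Within this regime, the slope of $w_1-\gamma$ tends to $\rho\gamma(x^\ddagger)/\eta_0$ as $\epsilon\to0$, and $B-\Phi(x,W^\flat)$ tends to $\gamma(x^\ddagger)$. At its lower end, therefore,

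$$W-W^\flat=\epsilon e^{-\mu x^\ddagger}\big[\theta-1+\eta_0(1+\theta)\big]+o(\epsilon).$$

From there down to $x^\flat$, apart from an error whose integral is $O(\epsilon^2)$, the difference solves

$$(W-W^\flat)'=(\theta-1)\epsilon qe^{-\mu x}-\big(\alpha+\rho\mathbf 1_{\{x\le x^\sharp\}}\big)(W-W^\flat).$$

Its integrating factor is $E(x)=\exp\big(-\int_x^{x^\ddagger}(\alpha+\rho\mathbf 1_{\{t\le x^\sharp\}})\,dt\big)$, and $E(x)\le e^{\alpha(x-x^\ddagger)}$ for $x\le x^\ddagger$.

On $[\xi,x^\flat]$, $W'$ tends to $\rho\gamma(x^\flat)$ by (14). Also $x^\flat-\xi=\theta\epsilon q/|\psi'(x^\flat)|+o(\epsilon)$. Combining these expansions gives

$$\frac{e^{\mu x^\ddagger}E(x^\flat)}{\epsilon}\,W(\xi)\ \longrightarrow\ (\theta-1)(1-\eta_1)+\eta_0(1+\theta)-\theta\eta_2,$$

where

$$\eta_1=e^{\mu x^\ddagger}\int_{x^\flat}^{x^\ddagger}qE(x)e^{-\mu x}dx,\qquad \eta_2=\frac{e^{\mu x^\ddagger}E(x^\flat)\,\rho q\gamma(x^\flat)}{|\psi'(x^\flat)|}.$$

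Apply (A.3) and (A.7) to the KR equilibrium. They give $\eta_1\le\bar q/\rho\le\frac12$ and $\eta_2\le\rho\bar q/G\le\frac12$. The limit is therefore negative at $\theta=0$, and has positive slope $1-\eta_1-\eta_2+\eta_0$ in $\theta$.

By the intermediate value theorem, for each small $\epsilon$ there is a $\theta>0$, bounded independently of $\epsilon$, with $W(\xi)=0$. For this $\theta$, we have $\xi<x^\flat$.

*Step 2: Assigning turns.* Let player 1 experiment on $]\xi,m]$ and player 2 on $]m,x^\sharp]$. On these intervals,

$$(e^{ax}w_n)'=e^{ax}[\alpha w_n(x+L)-\rho k_n\gamma]. \tag{A.9}$$

Hence

$$e^{a\xi}(w_1-w_2)(\xi)=\rho\int_\xi^me^{ax}\gamma\,dx-\rho\int_m^{x^\sharp}e^{ax}\gamma\,dx+O(\epsilon).$$

We can choose $m\in\,]x^\flat,x^\sharp[$, bounded away from both endpoints, to make this zero. Then $w_1(\xi)=w_2(\xi)=0$. Let both players play safe for $x\le\xi$.

*Step 3: Best responses.* We have $qC_1=\psi(\xi)$ and, for small $\epsilon$, $qC_2>\psi(m)$. By (A.5) and (A.9), both surplus functions are positive on $]\xi,x^\sharp]$. At $\epsilon=0$ they lie strictly below $\gamma$ on $[x^\flat,x^\sharp]$, so for small $\epsilon$ they lie below $\gamma$ on $[\xi,x^\sharp]$.

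In regimes 2 and 3, each $w_n$ is positive and each $w_n-\gamma$ has positive slope, by continuity from $\epsilon=0$ and the slope computed in Step 1. Thus $w_2\le\gamma\le w_1$ in regime 2, and $0<w_n\le\gamma$ in regime 3. In regime 1, $w_n\ge\gamma$. This verifies (4) above $\xi$.

For $x_2^*\le x\le\xi$, (A.5) gives $\alpha w_n(x+L)\le\rho\gamma(x)$. For $x<x_2^*$, we have $\alpha w_n(x+L)\le2\alpha v_2(x_2^*+L)\le\rho\gamma(x)$. The profile is therefore an MPE with $\bar x=\xi<x^\flat$. ■
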